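# GENERALIZED SEMI-INFINITE OPTIMIZATION: ON THE PRICE OF A FIXED INDEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem

$$\mathcal P\qquad\begin{cases}\text{Minimize } f(x)\ \text{ on }\ M:=\{x\in\mathbb R^n\mid g(x,y)\ge0\ \ (y\in Y(x))\},\\[2pt] Y(x):=\{y\in\mathbb R^q\mid u_k(x,y)=0\ (1\le k\le r),\ \ v_\ell(x,y)\ge0\ (1\le \ell\le s)\}.\end{cases}$$

Here $g,u,v$ are polynomials, and for $x$ in a compact set the sets $Y(x)$ are uniformly bounded and fulfil LICQ. Weber's reduction turns $\mathcal P$ into an ordinary semi-infinite problem with $C^1$-constraints over cubes of dimension $d:=q-r$. We ask how simple the constraints can be made if no decision variables are added and the extended Mangasarian–Fromovitz condition is retained.

For each $d\ge1$ we give an example in which fixed compact index sets of finite $d$-dimensional measure admit no polynomial constraints. They do not even admit finite sums of products $c(x)\chi(z)$ of $C^1$-functions. Cubes of dimension $d+1$, however, always admit polynomial constraints. If the dimension is left free, one constraint of degree four over a cube always suffices. Degree three in the index can fail over any finite number of polytopes, whatever their dimensions.

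## 1. Introduction, two polynomial models

Weber [15, Theorem 1.2] showed that the dependence of $Y(x)$ on $x$ can be removed under the linear independence constraint qualification (LICQ); see also Still [13]. The new constraints have the form $g(x,\hat y(x,z))\ge0$, where $z$ runs through a cube of dimension $d=\dim Y(x)$. Since $\hat y$ is an implicit function, polynomial data do not in general lead to polynomial constraints.

This loss matters, because polynomial constraints over a fixed index set are the input of semidefinite relaxation methods [14]. For moving index sets, Hu and Nie [7] use a hierarchy of relaxations instead, and Hu, Nie and Zhong [8] treat polyhedral $Y(x)$ by disjunctions. Exact reformulations with multipliers as additional decision variables are given in [11] and, for convex lower levels, in [5].

We keep the decision variables and determine the least dimension and the least degree that work for all problems.

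- *The least dimension is $d+1$* (Theorems 1.3 and 2.4). This is the main result. The lower bound is not restricted to cubes or to polynomials. It rests on a family of diffeomorphic index sets whose complexifications have varying moduli.
- *The least degree over cubes is four* (Theorems 1.2 and 2.8). For models with $C^2$-coefficients, degree three fails on an open set of problems with quadratic data (Theorem 2.10).

The quartic model adapts the exact augmented Lagrangian of Di Pillo and Grippo [4]. We know of no earlier version of the two lower bounds or of the model of dimension $d+1$.

Equality constraints on $x$ could be carried along unchanged, so we omit them. Throughout this section $g,u,v$ are polynomials, $X\subset\mathbb R^n$ is compact, and the following assumptions hold.

**Assumption A (Boundedness).** *The set $\mathcal A:=\{(x,y)\mid x\in X,\ y\in Y(x)\}$ is bounded, and hence compact.*

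**Assumption B (LICQ).** *At each point of $\mathcal A$, the vectors $D_yu_k$ and those $D_yv_\ell$ with $v_\ell=0$ are linearly independent.*

Let $x\in M\cap X$, and let $y\in Y(x)$ be active, i.e. $g(x,y)=0$. Then $y$ minimizes $g(x,\cdot)$ on $Y(x)$, with unique Lagrange multipliers $\lambda,\beta$. We put

$$N(x,y):=D_xg(x,y)-\lambda^TD_xu(x,y)-\beta^TD_xv(x,y).$$

Let $\hat y$ be a local $C^1$-map with $\hat y(x)=y$, along which $u$ and the active $v_\ell$ vanish. The chain rule gives

$$N(x,y)=D\big(g(\cdot,\hat y(\cdot))\big)(x).\tag{1.1}$$

Thus the $N(x,y)$ are the vectors in the optimality condition [15, (2.9)]. The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $x$ if some $\xi^0$ satisfies $N(x,y)\xi^0>0$ for all active $y$.

**Definition 1.1.** A *model* of $M$ on $W\subseteq\mathbb R^n$ consists of finitely many compact sets $Z^j\subset\mathbb R^{p_j}$ and $C^1$-functions $G_j:\mathbb R^n\times\mathbb R^{p_j}\to\mathbb R$ $(j\in J)$ such that

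$$M\cap W=\{x\in W\mid G_j(x,z)\ge0\ \ (z\in Z^j,\ j\in J)\}.$$

Its *active gradients* at $x\in M\cap W$ are the vectors $D_xG_j(x,z)$ with $z\in Z^j$ and $G_j(x,z)=0$. The model is called

- *faithful* if at each $x\in M\cap W$ the active gradients are, up to positive factors, exactly the vectors $N(x,y)$;
- *regular at* $\hat x\in M$ if $W$ is a neighborhood of $\hat x$ and some $\xi^0$ has positive product with all active gradients at $\hat x$;
- *separable* if each $G_j$ is a finite sum $\sum_i c_i(x)\chi_i(z)$ with $C^1$-functions $c_i,\chi_i$;
- *of index degree at most $D$* if, moreover, the $\chi_i$ are monomials of degree at most $D$. The $c_i$ are then its *coefficients*.

As in [15], a *cube* is a product of compact intervals.

A faithful model has the same linearized cones as $\mathcal P$. It is regular at every feasible interior point of $W$ where EMFCQ holds. Without regularity no lower bound is possible, since by Whitney's theorem every closed set is given by one smooth inequality.

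We begin by replacing each inequality $v_\ell\ge0$ with an equation $v_\ell-w_\ell^2=0$ in a new index variable $w_\ell$. In a linear relation among the new gradients, the $w_\ell$-component forces the coefficient of each inactive $v_\ell$ to vanish. Hence Assumption B persists. Assumption A, the set $M$, the number $d$, the multipliers and the vectors $N$ are also preserved. So we may assume $s=0$ in both constructions.

*First construction.* Suppose that the original $g,u,v$ can be computed from $(x,y)$ by affine operations and $\mu$ multiplications. For each multiplication we introduce a new index variable and the quadratic equation defining it. The new equations have a unit triangular Jacobian in the new variables, and eliminating this block leaves the old Jacobian. Thus Assumptions A and B persist, and by (1.1) the vectors $N$ are unchanged.

Keeping the old letters, we now have $g$ affine and $u$ of degree at most two. Put

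$$L:=g(x,y)-\lambda^Tu(x,y),\qquad G(x,y,\lambda):=L+|D_yL|^2+K|u|^2.\tag{1.2}$$

Then $G$ has total degree at most four. By Assumptions A and B, some cube $Z$ contains all $(y,\lambda)$ with $u=0$ and $D_yL=0$ for some $x\in X$.

By the implicit function theorem, $\operatorname{dist}(y,Y(x))\le C|u(x,y)|$ near each point of $\mathcal A$. By compactness there are $\varepsilon,C>0$ such that this estimate holds at all points of $X\times Z$ with $|u|\le\varepsilon$. At such a point, choose $\bar y\in Y(x)$ with $|y-\bar y|\le C|u|$. Taylor's formula gives, with a uniform constant $C_1$,

$$g(x,\bar y)=L(x,\bar y,\lambda)\le L+C|D_yL||u|+C_1|u|^2,$$

where the right-hand side is evaluated at $(x,y,\lambda)$. For $K\ge C^2/2+C_1+1$ we obtain

$$G\ge g(x,\bar y)+\tfrac12|D_yL|^2+|u|^2.$$

We also require $K\varepsilon^2>\max_{X\times Z}|L|$, so that $G>0$ wherever $|u|>\varepsilon$.

If $x\in M\cap X$, it follows that $G(x,\cdot)\ge0$ on $Z$. The zeros are exactly the active $y$ together with their multipliers, and there $D_xG=D_xL=N(x,y)$. If $x\in X\setminus M$, a minimizer of $g(x,\cdot)$ on $Y(x)$ and its multiplier give $G=g<0$. Counting the variables, we have proved:

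**Theorem 1.2 (A model of degree four).** *For polynomial data under Assumptions A and B, $M$ has a faithful model on $X$ consisting of one polynomial of total degree at most four and one cube of dimension $q+r+2s+2\mu$.*

*Second construction.* Again let $s=0$. Fix $(\bar x,\bar y)\in\mathcal A$ and split $y=(z,w)\in\mathbb R^d\times\mathbb R^r$ so that $D_wu(\bar x,\bar y)$ is invertible. After a translation, $\bar z=0$. Write $a=(x,z)$ and $\bar a=(\bar x,0)$. Near the fixed point, $u=0$ means $w=\psi(a)$ with $\psi$ analytic. Put $\gamma(a):=g(x,z,\psi(a))$.

Since $D_wu$ is invertible, the algebra $\mathbb R[a,w]/(u)$ is étale over $\mathbb R[a]$ at our point. We use the local structure theorem for such algebras [12, Tag 00UE]. It says that, after inverting an element which does not vanish at the point, the algebra is isomorphic over $\mathbb R[a]$ to

$$\big(\mathbb R[a,t]/(P)\big)[1/Q],$$

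where $P,Q\in\mathbb R[a,t]$, $P$ is monic in $t$, and $P_t=\partial P/\partial t$ is a unit of this algebra.

Evaluating the element $t$ along $w=\psi(a)$ yields a real analytic simple root $\tau(a)$ of $P(a,\cdot)$ near $\bar a$. We may assume $\tau(\bar a)=0$. Writing the element $g$ as $H/Q^{2k}$ with $H\in\mathbb R[a,t]$, we get

$$H(a,\tau(a))=\omega(a)\gamma(a),\qquad\omega(a):=Q(a,\tau(a))^{2k}>0.$$

Let $t_1(a),\dots,t_\nu(a)$ be the complex roots of $P(a,\cdot)$, with $t_1=\tau$ near $\bar a$. The next step moves all unwanted roots away from $[-1,1]$. The real polynomial

$$E(t):=4-\frac{4P(\bar a,t)}{t\,P_t(\bar a,0)}$$

vanishes at $0$ and equals $4$ at the other roots of $P(\bar a,\cdot)$. Choose $\rho>0$ so small that the preceding statements, and also $\operatorname{Re}E(t_i(a))\ge2$ for $i\ge2$, hold on a neighborhood of $\{|x-\bar x|\le\rho\}\times[-\rho,\rho]^d$.

As $P$ is monic, all roots are bounded on $X\times[-\rho,\rho]^d$. Hence there is $A\ge0$ with $A\rho^2+\operatorname{Re}E(t_i(a))\ge2$ on that set, for all $i$. Put

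$$\sigma_i:=A|x-\bar x|^2+E(t_i(a)),\qquad H_i:=H(a,t_i(a)).$$

Choose a constant $K\ge1+\sum_i|H_i|$ on the same set, and define

$$G(x,z,\zeta):=K\prod_{i}(\zeta-\sigma_i)^2+\sum_iH_i\prod_{l\ne i}(\zeta-\sigma_l)^2.\tag{1.3}$$

This expression is a symmetric polynomial in the roots of the monic polynomial $P$. So $G$ is a real polynomial in $(x,z,\zeta)$. Its index set is the cube $[-\rho,\rho]^d\times[-1,1]$.

Let $x\in X$. If $|x-\bar x|>\rho$, then $|\zeta-\sigma_i|\ge1$ for all $i$. The product of these factors is real, so

$$G=\Big(\prod_i(\zeta-\sigma_i)\Big)^2\Big(K+\sum_i\frac{H_i}{(\zeta-\sigma_i)^2}\Big)>0.$$

If $|x-\bar x|\le\rho$, then $|\zeta-\sigma_i|\ge1$ for $i\ge2$, and

$$G=\Pi^2\big(\omega\gamma+\kappa\,(\zeta-\sigma_1)^2\big),\tag{1.4}$$

where

$$\Pi:=\prod_{i\ge2}(\zeta-\sigma_i)\ne0,\qquad\kappa:=K+\sum_{i\ge2}\frac{H_i}{(\zeta-\sigma_i)^2}\ge1.$$

Both $\Pi$ and $\kappa$ are real analytic, being symmetric in the roots of $P(a,t)/(t-\tau(a))$.

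For $x\in M\cap X$ we have $\gamma\ge0$ in (1.4), so $G\ge0$ on the cube. At a zero of $G$ we have $\gamma=0$ and $\zeta=\sigma_1$. There $D_xG=\Pi^2\omega D_x\gamma$, which by (1.1) is a positive multiple of $N(x,(z,\psi(a)))$.

Conversely, every $(x,y)\in\mathcal A$ near $(\bar x,\bar y)$ satisfies $y=(z,\psi(a))$ and $|\sigma_1|\le1$. For such a point, $G(x,z,\sigma_1)$ is a positive multiple of $g(x,y)$. Finitely many of these neighborhoods cover $\mathcal A$. The corresponding polynomials therefore detect every violated index and every active index. We have proved:

**Theorem 1.3 (A model of dimension $d+1$).** *For polynomial data under Assumptions A and B, $M$ has a faithful model on $X$ consisting of polynomials in all variables and of cubes of dimension $d+1$.*

## 2. Lower bounds, three examples

Consider a model which is regular at $\hat x$, and write

$$S_j:=\{z\in Z^j\mid G_j(\hat x,z)=0\},\qquad b_j(z):=D_xG_j(\hat x,z).$$

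If $\operatorname{dist}(\hat x+t\eta,M)=o(t)$ as $t\downarrow0$, differentiation gives $b_j\eta\ge0$ on every $S_j$. If $b_j\eta>0$ on every $S_j$, then $\hat x+t\eta\in M$ for small $t>0$. Indeed, near $S_j$ the constraint increases along $\eta$, and on the rest of $Z^j$ it has a positive lower bound. For cones, these two standard facts have the following consequence.

**Lemma 2.1.** *Let $F\subset\mathbb R^{n-1}$ be compact and nonempty, and let $M=\{(x_0,x')\mid x_0+x'\cdot e\ge0\ (e\in F)\}$. For every model regular at $0$,*

$$M=\{\xi\mid b_j(z)\xi\ge0\ \ (z\in S_j,\ j\in J)\}.\tag{2.1}$$

*Write $b_j=(b_{j,0},b_j')$. Then $b_{j,0}>0$ on $S_j$. The points $b_j'(z)/b_{j,0}(z)$ $(z\in S_j,\ j\in J)$ lie in $\operatorname{conv}F$ and include all its extreme points.*

*Proof.* The first fact gives "$\subseteq$". If $\xi$ belongs to the right-hand side, the second fact gives $\xi+\varepsilon\xi^0\in M$ for all $\varepsilon>0$, so $\xi\in M$.

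The sets $\bigcup_jb_j(S_j)$ and $\{1\}\times F$ are compact, and on each of them some linear form is positive. Hence they generate closed convex cones. These cones coincide by (2.1) and the bipolar theorem. Intersecting them with the hyperplane where the first coordinate equals $1$ gives the remaining assertions. ∎

Let $\mathcal H^d$ denote $d$-dimensional Hausdorff measure. The next lemma lets us apply algebraic geometry to index sets which are not algebraic.

**Lemma 2.2.** *Let $Z\subset\mathbb R^k$ be compact with $\mathcal H^d(Z)<\infty$. Up to a null set, $Z$ is a countable union of Borel sets $Z_\iota$ with the following property: $Z_\iota$ lies in an irreducible algebraic set $V_\iota\subseteq\mathbb C^k$, and every Borel subset of $Z_\iota$ of positive measure is Zariski dense in $V_\iota$.*

*Proof.* Given a Borel set $B\subseteq Z$ of positive measure, take an irreducible $V$ of least dimension with $\mathcal H^d(B\cap V)>0$. Proper algebraic subsets of $V$ meet $B$ in null sets, so $B\cap V$ has the stated property. Now take a maximal disjoint family of sets of positive measure with this property. It is countable because the measure is finite, and by maximality it covers almost all of $Z$. ∎

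**Example 2.3.** Let $d\ge1$, $q=d+1$ and $r=1$. The decision variable is $(\alpha,x)$, where $\alpha\in\mathbb R$ and $x=(x_0,x')\in\mathbb R\times\mathbb R^{d+2}$. Put

$$u:=y_2^2-(1-y_1^2)(\alpha+y_1^2),\qquad v_\ell:=1-y_{\ell+2}^2\quad(1\le\ell\le d-1),$$

$$g:=x_0+x'\cdot(y,|y|^2).$$

For $\alpha\in[\frac12,2]$ the index set $Y(\alpha)$ is the product of a smooth oval and $[-1,1]^{d-1}$. Assumptions A and B hold for every compact $X$ with $\alpha$ in this range. EMFCQ holds too, because the $x_0$-component of $N$ is $1$.

**Theorem 2.4 (Lower bound for the dimension).** *In Example 2.3, no separable model with $\mathcal H^d(Z^j)<\infty$ for all $j$ is regular at $(\alpha,x)=(1,0)$. In particular, this excludes regular polynomial models over cubes, compact manifolds or compact semialgebraic sets of dimension at most $d$.*

*Proof.* Suppose that such a model exists. Replace each $Z^j$ by its image under the map $(\chi_i)_i$, which is Lipschitz on $Z^j$. Place these images in complementary coordinate subspaces of one space $\mathbb R^k$, and let $Z$ be their union. We obtain a model with the same active gradients and with one constraint

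$$G(\alpha,x,z)=c(\alpha,x)\cdot z\ge0\quad(z\in Z),\qquad\mathcal H^d(Z)<\infty.$$

Choose $Z_\iota,V_\iota$ by Lemma 2.2. They do not depend on $\alpha$.

*Step 1: each $Y(\alpha)$ is a rational image of a part of $Z$.* All points $(\alpha,0)$ are feasible. By compactness of $Z$, the model is regular at $(\alpha,0)$ for all $\alpha$ in an open interval $I\ni1$. If $z$ is active there, then $G(\cdot,0,z)$ has a local minimum at $\alpha$, so $\partial G/\partial\alpha=0$. Hence the model remains regular at $x=0$ when $\alpha$ is frozen.

For frozen $\alpha$, we apply Lemma 2.1 with $F=\{(y,|y|^2)\mid y\in Y(\alpha)\}$. All points of $F$ are extreme in $\operatorname{conv}F$, since they lie on a paraboloid. Let $S_\alpha\subseteq Z$ be the active set, and let $R_\alpha$ consist of the first $d+1$ components of $b'/b_0$. These components are quotients of linear forms in $z$, with denominator positive on the compact set $S_\alpha$. So $R_\alpha$ is Lipschitz on $S_\alpha$, and it maps the compact set

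$$T_\alpha:=\{z\in S_\alpha\mid R_\alpha(z)\in Y(\alpha)\}$$

onto $Y(\alpha)$.

*Step 2: passage to complex varieties.* We have $\mathcal H^d(Y(\alpha))>0$, and Lipschitz maps send null sets to null sets. Hence $R_\alpha(T_\alpha\cap Z_\iota)$ is not a null set for some $\iota=\iota(\alpha)$. It follows that $T_\alpha\cap Z_\iota$ has positive measure, so it is Zariski dense in $V_\iota$.

The pair $(R_{\alpha,1},R_{\alpha,2})$ is not constant on this set, because each set $\{\text{point}\}\times[-1,1]^{d-1}$ is null. By Zariski density, the pair defines a nonconstant rational map from $V_\iota$ to the elliptic curve $E_\alpha$ with affine equation

$$y_2^2=(1-y_1^2)(\alpha+y_1^2).$$

*Step 3: counting.* An irreducible complex variety $V$ has nonconstant rational maps to only countably many isomorphism classes of elliptic curves. We recall the reason. Up to a translation, every rational map from $V$ to an abelian variety factors through a homomorphism from the Albanese variety $\operatorname{Alb}(V)$ [9, Chapter II, §3]. So each such curve is a quotient of the complex torus $\operatorname{Alb}(V)$ by a closed subgroup. A torus has only countably many closed subgroups, since they correspond to the subgroups of its finitely generated character group.

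There are countably many $V_\iota$. Thus the curves $E_\alpha$ $(\alpha\in I)$ fall into countably many isomorphism classes. On the other hand, the branch points $\pm1,\pm i\sqrt\alpha$ have the cross-ratio

$$\Big(\frac{1-i\sqrt\alpha}{1+i\sqrt\alpha}\Big)^2.$$

It takes uncountably many values on $I$, while each isomorphism class accounts for at most six. This is a contradiction. ∎

**Remark.** For $d=0$, Theorem 1.3 is sharp among models which are polynomial in $x$. Take $Y(x)=\{y\mid y^2=1+x_1,\ y\ge0\}$ and $g=x_2-x_1y$. Suppose that finitely many polynomial inequalities describe $M$ near $0$. One of the polynomials then vanishes at infinitely many points of the irreducible curve $x_2^2=x_1^2(1+x_1)$. It is therefore a multiple of $x_2^2-x_1^2(1+x_1)$, and so it is active at $0$ with zero gradient.

We turn to the degree. The following auxiliary lemma starts from the convexity of the set of local minima of a cubic [1, Theorem 4.3]. For the quadratic counterpart of its estimate, see [10].

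**Lemma 2.5.** *Let $c$ be a polynomial of degree at most three with minimum $0$ on a polytope $Z$, and let $S$ be its zero set in $Z$. Then $S$ is a finite union of polytopes, and $c(z)\ge\kappa\operatorname{dist}(z,S)^3$ on $Z$ for some $\kappa>0$.*

*Proof.* Let a polynomial of degree at most three be nonnegative on a relatively open convex set. On the line through two of its zeros in that set, it has two double roots, so it vanishes there. These zeros therefore form a convex set, and

$$\text{the polynomial vanishes on the affine hull of these zeros.}\tag{2.2}$$

Applying (2.2) to the relative interior of each face of $Z$ gives the first assertion.

Suppose that the estimate fails. Apply curve selection [3, Proposition 8.1.13] to the semialgebraic set

$$\{(z,\varepsilon)\mid z\in Z,\ 0<c(z)<\varepsilon\operatorname{dist}(z,S)^3\}$$

at a limit point with $\varepsilon=0$. We obtain an analytic curve with $z(0)\in S$ such that, for small $t>0$,

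$$z(t)\in Z,\qquad0<c(z(t))=o\big(\operatorname{dist}(z(t),S)^3\big).\tag{2.3}$$

We may assume $z(0)=0$. Select successively those Taylor coefficients $e_1,\dots,e_k$ of $z(t)$ which are not in the span of the earlier ones. Then

$$z(t)=\sum_{i=1}^ka_i(t)e_i,\qquad a_i(t)=t^{w_i}(1+O(t)),\qquad0<w_1<\dots<w_k.$$

Let $\ell\ge0$ be a defining inequality of $Z$ which is active at $0$. Since $z(t)\in Z$, the first nonzero number among $\ell(e_1),\dots,\ell(e_k)$, if there is one, is positive. Consequently, whenever $0\le l\le k$ and $\tilde a_i(t)\sim\beta_it^{w_i}$ with $\beta_i>0$,

$$\sum_{i\le l}\tilde a_i(t)e_i\in Z\quad\text{for small }t>0.\tag{2.4}$$

Give $a_i$ the weight $w_i$. Let $c_0$ be the part of least weight, say $w$, of the nonzero polynomial $\tilde c(a):=c(\sum a_ie_i)$. By (2.4), $c_0\ge0$ on the open positive orthant.

If $c_0(1,\dots,1)=0$, then $c_0$ vanishes at all points $(t^{w_1},\dots,t^{w_k})$ with $t>0$. Their affine hull is $\mathbb R^k$, so (2.2) would give $c_0\equiv0$. Hence $c_0(1,\dots,1)>0$, and $c(z(t))$ has exact order $t^w$.

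Let $l$ be least with $\tilde c(a_1,\dots,a_l,0,\dots,0)\not\equiv0$. Then $w\le3w_l$. By (2.4) and the choice of $l$, the point $\sum_{i<l}a_i(t)e_i$ lies in $S$. So $\operatorname{dist}(z(t),S)=O(t^{w_l})$, which contradicts (2.3). ∎

**Lemma 2.6.** *Let $M$ have a model over polytopes, of index degree at most three and with $C^2$-coefficients, which is regular at $\hat x$. Then for every $\eta$, as $t\downarrow0$,*

$$\operatorname{dist}(\hat x+t\eta,M)=o(t)\quad\Longrightarrow\quad\operatorname{dist}(\hat x+t\eta,M)=O(t^{3/2}).$$

*Proof.* Constraints with $S_j=\emptyset$ can be ignored. On the other $S_j$ we have $b_j\eta\ge0$ and, after scaling, $b_j\xi^0\ge1$. Put $\xi:=t\eta+Kt^{3/2}\xi^0$. For fixed $K$ and small $t$, we have $|\xi|\le(|\eta|+1)t$.

Let $z\in Z^j$ and $\delta:=\operatorname{dist}(z,S_j)$. We expand $G_j$ in $x$, compare $b_j(z)$ with its value at a nearest point of $S_j$, and use Lemma 2.5. This gives

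$$G_j(\hat x+\xi,z)\ge\kappa\delta^3+Kt^{3/2}-Ct\delta-Ct^2\ge(K-C')t^{3/2}-Ct^2,$$

with $C,C'$ independent of $K$, $j$ and $z$. For $K>C'$ and small $t$, we conclude that $\hat x+\xi\in M$. ∎

**Example 2.7.** For even $m\ge4$ let $Y=\{y\in\mathbb R^2\mid y_1^m+y_2^m=1\}$ and $g=x_0+x_1y_1+x_2y_2$. Assumptions A and B and EMFCQ hold. By Hölder's inequality,

$$M=\{x\in\mathbb R^3\mid x_0\ge\|(x_1,x_2)\|_{m'}\},\qquad m':=\frac m{m-1}\in\big(1,\tfrac43\big].$$

**Theorem 2.8 (Lower bound for the degree).** *In Example 2.7, consider a model over polytopes $Z^j\subset\mathbb R^{p_j}$, $p_j\le p$, of index degree at most $D$ and with $C^1$-coefficients, which is regular at $0$. Then*

*(a) $D\ge4$;*

*(b) $m\le(D+1)^{Cp}$, with an absolute constant $C$.*

*Proof.* (a) Suppose $D\le3$. By Lemma 2.5, the $S_j$ are finite unions of polytopes. Hence (2.1) is itself a model over polytopes of index degree at most three. Its coefficients are linear, and the vector $\xi^0$ makes it regular at every point of $M$.

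For $\hat x=(1,1,0)$ and $\eta=(0,0,1)$, the distance of $\hat x+t\eta$ from $M$ is comparable to $(1+t^{m'})^{1/m'}-1$, and hence to $t^{m'}$. Since $1<m'<3/2$, this contradicts Lemma 2.6.

(b) Let $B_j\subset\mathbb R^2$ be the image of $S_j$ under $b_j'/b_{j,0}$. By Lemma 2.1, the $B_j$ lie in $\operatorname{conv}Y$ and cover $Y$. Fix one which contains infinitely many points of $Y$. It is defined by the formula

$$\exists z\in Z^j:\quad G_j(0,z)=0,\quad b_{j,0}(z)\,y=b_j'(z).$$

This formula has one block of at most $p$ quantified variables and degrees at most $D+1$. By quantifier elimination [2, Theorem 14.16], $B_j$ is described by sign conditions on finitely many nonzero polynomials of degree at most $(D+1)^{Cp}$.

No point of $B_j\cap Y$ is interior to $B_j$, so each such point is a zero of one of these polynomials. One of them therefore has infinitely many zeros on $Y$. It is divisible by the irreducible polynomial $y_1^m+y_2^m-1$, which proves (b). ∎

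By (b), degree and dimension cannot both be bounded in terms of $n,q,r,s$. For $D=4$ it gives $p\ge c\log m$. Theorem 1.2 with repeated squaring gives $p\le3+8\log_2m$, so this order is exact.

Example 2.7 has a continuum of active indices at $0$. For models with $C^2$-coefficients, a single active index already gives an obstruction, and this obstruction survives perturbation.

**Example 2.9.** The discs with center $(x_1,x_2)$ and radius $x_3$ which lie above a parabola are described by

$$v:=x_3^2-(y_1-x_1)^2-(y_2-x_2)^2,\qquad g:=2y_2-y_1^2.$$

Let $\hat x:=(0,1,1)$, the osculating disc at the vertex, and let $X:=\{|x-\hat x|\le\frac14\}$.

**Theorem 2.10 (Stability of the degree bound).** *Let $\tilde g,\tilde v$ be smooth and sufficiently $C^5$-close to the data of Example 2.9 on $X\times\{|y|\le3\}$, with $\tilde v<0$ on $X\times\{|y|\ge3\}$. This includes all quadratic polynomials with sufficiently close coefficients. Then Assumptions A and B hold, and EMFCQ holds at all feasible points of $X$. But there is a feasible point $\tilde x$ near $\hat x$ at which no model over polytopes, of index degree at most three and with $C^2$-coefficients, is regular.*

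*Proof.* By the implicit function theorem, the perturbed index set fulfils LICQ and is bounded by a curve

$$\theta\mapsto(x_1,x_2)+\rho(x,\theta)(\sin\theta,-\cos\theta),\qquad\theta\in\mathbb R/2\pi\mathbb Z,$$

where $\rho$ is $C^5$-close to $x_3$. Let $\tilde\gamma(x,\theta)$ be the value of $\tilde g$ on this curve. Since $\partial\tilde g/\partial y_2>0$, all lower level minimizers lie on the curve. Feasibility thus means $\varphi(x):=\min_\theta\tilde\gamma(x,\theta)\ge0$. The function $\tilde\gamma$ is $C^5$-close to

$$\gamma=2x_2-2x_3\cos\theta-(x_1+x_3\sin\theta)^2,\qquad\gamma(\hat x,\theta)=(1-\cos\theta)^2.$$

In particular $\partial\tilde\gamma/\partial x_2\ge1$, which gives EMFCQ by (1.1).

The map $(\gamma,\gamma_\theta,\gamma_{\theta\theta},\gamma_{\theta\theta\theta})$ vanishes at $(\hat x,0)$. Its Jacobian there, with respect to $(x,\theta)$, is the nonsingular matrix

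$$\begin{pmatrix}0&2&-2&0\\-2&0&0&0\\0&0&-2&0\\2&0&0&6\end{pmatrix}.$$

Hence the perturbed map has a zero $(\tilde x,\tilde\theta)$ nearby. The fourth $\theta$-derivative of $\tilde\gamma(\tilde x,\cdot)$ is positive on a fixed neighborhood of $0$, and $\tilde\gamma(\tilde x,\cdot)$ is positive outside it. So $\varphi(\tilde x)=0$, with the unique minimizer $\tilde\theta$.

The first two rows of the matrix show that we can choose $\eta$ with $D_x\tilde\gamma\,\eta=0$ and $D_x\tilde\gamma_\theta\,\eta=1$ at $(\tilde x,\tilde\theta)$. Danskin's formula [6] gives $\varphi(\tilde x+t\eta)=o(t)$. Increasing $x_2$ by $o(t)$ restores feasibility, so $\tilde x+t\eta$ has distance $o(t)$ from the feasible set.

On the other hand, Taylor's formula gives

$$\tilde\gamma(\tilde x+t\eta,\tilde\theta+\vartheta)\le C\vartheta^4+t\vartheta+Ct\vartheta^2+Ct^2.$$

With $\vartheta=-(t/(2C))^{1/3}$ we obtain $\varphi(\tilde x+t\eta)\le-ct^{4/3}$ for some $c>0$ and all small $t>0$. Since $\varphi$ is Lipschitz, the distance is at least a positive multiple of $t^{4/3}$. Lemma 2.6 now excludes the models in question. ∎

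## 3. Concluding remark

For polynomial data under Assumptions A and B, the ordinary problem of [15] can be made polynomial without changing its first order conditions. In the worst case this costs exactly one index dimension. If the dimension is free, the least degree that always works over cubes is exactly four.

Two limits of these results should be noted. The degree bound concerns polyhedral index sets: Example 2.9 has a model of index degree two over the unit disc. The dimension bound uses one lower level equation, and it extends to every $r\ge1$ by adding variables $y_i$ with equations $y_i=0$. We have not decided whether dimension $q$ always suffices when $r=0$.
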